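# Replicas Buy Depth: The Optimal Training Time on a Data and Pipeline Parallel Mesh

Claude

*Autonomous unpublished manuscript*

## Abstract

A network split into $P$ pipeline stages needs about $2P$ consecutive stage evaluations to produce a gradient. Synchronous schedules wait for them, and asynchronous schedules accept stale gradients. We determine how much of this cost is unavoidable. Consider smooth nonconvex training on $n$ microbatches, with activations of width $k$ and $m$ replicas per stage. For small $\varepsilon$, the optimal time to reach an $\varepsilon$-stationary point is, up to one logarithm,
$$\Big(1+\frac nm+P_{\rm eff}\Big)\varepsilon^{-2},\qquad P_{\rm eff}=\min\Big\{\Lambda,\ Q\varepsilon^2+\sqrt{HQ\varepsilon}\Big\},\qquad Q=\frac{kn}{m}.$$
Here $\Lambda<P$ is the total distance of the stages from the identity, and $H$ measures how fast their Jacobians change with the weights. Thus *data parallel replicas can be exchanged for pipeline depth at a square-root rate*, and for every fixed network, depth disappears from the leading term as $\varepsilon\to0$. The algorithm computes fresh gradients from stale Jacobians. The lower bound holds for all randomized algorithms, even with unlimited communication.

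## 1 Introduction

Large models are trained on a two-dimensional mesh of devices. Pipeline Parallelism (PP) cuts the model into $P$ stages, and Data Parallelism (DP) gives every stage $m$ replicas. The two axes scale differently. Replicas process their data simultaneously, whereas each microbatch visits the stages in order.

Existing methods pay for this order in one of two ways. Synchronous schedules [1] leave devices idle while the pipeline fills and drains. Asynchronous schedules [2, 3] keep them busy and use outdated gradients. AsyncMesh [4] makes both axes asynchronous and corrects the staleness by extrapolation. Its authors report that it matches synchronous training and does relatively better on larger meshes. They suggest that gains on the DP axis may offset the damage caused by more stages. Their analysis concerns consensus between replicas and leaves out the pipeline.

This raises a question about the mesh itself: *must depth multiply the training time, or can the DP axis pay for it?* The known answer is pessimistic. Colin, Dos Santos and Scaman [5] showed that naive pipelining is optimal for smooth objectives. Their bound, however, lets the dimension grow without limit and does not measure the effect of replicas.

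We determine the optimal time as a function of the depth, the width and the number of replicas. The main idea is to move staleness to a place where it causes no bias. An old Jacobian predicts how a correction travels through a stage, which lets all stages work on the same microbatch at once. Its age affects only the number of sweeps needed to compute the current gradient, and spare replicas keep that age small.

Our contributions are the following:

- We give an algorithm whose time per step is governed by $P_{\rm eff}$ in place of $P$. For a fixed network and $m\ge n$, an amortized five rounds of stage calls per step suffice as $\varepsilon\to0$, *whatever the depth*.
- We prove a matching lower bound for all randomized algorithms. Its core is a new inequality that limits how much precomputation can shorten a chain of random rotations.
- For stochastic training of wide networks, we show that the optimal time is $\widetilde\Theta\big((1+\Lambda+\sigma^2/(m\varepsilon^2))\,\varepsilon^{-2}\big)$. In this regime residual structure reduces the cost of depth, and staleness correction alone cannot.

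## 2 Preliminaries

We define the mesh and the networks, and then recall the cost of the standard use of each axis. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.1 Problem Setup: 2D Mesh

Let $P\ge3$. For a microbatch $\xi\in[n]$ and weights $w=(w_1,\dots,w_P)$, the forward pass is
$$h_1=f_1^\xi(w_1),\qquad h_j=f_j^\xi(h_{j-1},w_j)\quad(1<j<P),\qquad F^\xi(w)=f_P^\xi(h_{P-1},w_P).$$
Activations lie in $\mathbb R^k$, and the weights may have any dimension. Stages $2,\dots,P-1$ are called *interior*. The objective is $F=\frac1n\sum_\xi F^\xi$, and the goal is a point with $\|\nabla F(w)\|\le\varepsilon$. We omit $\xi$ when it is fixed.

Time is measured in *ticks*. In one tick, each of the $m$ devices of stage $j$ makes one *call*. It chooses any $\xi,h,w_j$ and any error signal $e$, and receives
$$f_j^\xi(h,w_j)\qquad\text{and}\qquad \partial f_j^\xi(h,w_j)^\top e,$$
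where $\partial f_j^\xi$ is the Jacobian in both arguments. The choices may depend on all answers from earlier ticks and on random coins. Communication and other computation are free; Section 5 discusses their cost. Weight stashing, look-ahead, local steps and sparse averaging all fit this model.

We make the following assumptions, for every microbatch.

**(A1) Objective.** $F$ is $1$-smooth and $F(0)-\inf F\le1$. The value $1$ is a choice of units for the weights and the loss.

**(A2) No exploding gradients.** Let $J_j(w)=\partial_hf_j(h_{j-1}(w),w_j)$. Every product $J_l(w)\cdots J_j(w)$ over consecutive interior stages has norm at most a constant $\Gamma\ge2$.

**(A3) Jacobian drift.** For interior $j$, the Jacobian $\partial f_j$ is $\beta_j$-Lipschitz and the map $w\mapsto(h_{j-1}(w),w_j)$ is $G$-Lipschitz, with $G\sum_j\beta_j\le H$.

**(A4) Distance from the identity.** For interior $j$, $\|\partial_hf_j-I\|\le\lambda_j$ everywhere, with $\sum_j\min\{1,\lambda_j\}\le\Lambda\le P-2$.

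**(A5) Regularity.** A number $Z\ge2$ bounds $G$, all $\|h_j(0)\|$, and the Lipschitz constants of all stages and of their Jacobians.

The number $Z$ enters only through a logarithm. Assumption (A4) is no restriction when $\Lambda=P-2$. For residual stages $h+\alpha g_j(h,w_j)$ with $1$-Lipschitz branches, it holds with $\Lambda\le\alpha P$.

### 2.2 Pipeline Parallelism

Backpropagation sets $e_{P-1}=\nabla_hf_P$ and $e_{j-1}=J_j^\top e_j$. The gradient of stage $j<P$ is $\partial_wf_j^\top e_j$. A synchronous pipeline computes $\nabla F$ in $O(P+n/m)$ ticks, so gradient descent takes
$$O\big((P+n/m)\,\varepsilon^{-2}\big)\tag{1}$$
ticks. An asynchronous pipeline updates more often, using gradients that are up to order $P$ ticks old.

### 2.3 Data Parallelism

In (1), replicas reduce only the term $n/m$, so they stop helping near $m=n/P$. They have a second use. Once the activations are known, $k$ calls return a whole $k\times k$ Jacobian. The mesh can therefore tabulate the Jacobians of all stages and microbatches in $\lceil Q\rceil$ ticks, where $Q=kn/m$.

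## 3 Our Method: Fresh Gradients from Stale Jacobians

### 3.1 Evaluating Many Stages at Once

Fix $w$ and write $f_j(h)=f_j(h,w_j)$. Suppose we have guesses $\hat h_j$ for the activations and a *predictor* $A_j$ for each Jacobian. In one *sweep*, all stages of a block of consecutive stages evaluate $f_j(\hat h_{j-1})$ simultaneously. We then set
$$\hat h_j^+=f_j(\hat h_{j-1})+A_j\big(\hat h_{j-1}^+-\hat h_{j-1}\big),\tag{2}$$
keeping the input of the block fixed. This recursion is linear in $\hat h^+$ and needs no further calls. Its fixed point is the exact forward pass, for any predictors.

If $\|\partial_hf_j-A_j\|\le\alpha_j$, then (2) contracts on any block where $\sum_j\alpha_j$ is a small constant. The network thus behaves like a pipeline of $O(1+\sum_j\min\{1,\alpha_j\})$ blocks. The backward pass is handled in the same way, with predictors $A_j^\top$.

### 3.2 Delay Correction via Stale Jacobians

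The predictor $A_j=I$ is free and gives $O(1+\Lambda)$ blocks. Alternatively, we tabulate the true Jacobians once every $s$ steps. Steps have length of order $\varepsilon$, so the total prediction error is $O(Hs\varepsilon)$. Apart from the term $1+n/m$ and a logarithm, a step then costs
$$Q/s+Hs\varepsilon$$
ticks. The best choice of $s$ gives order $\sqrt{HQ\varepsilon}$.

### 3.3 Theoretical Insights

Constants in the upper bounds may depend on $\Gamma$, unless given explicitly.

**Theorem 1 (Replicas buy depth).** *Let $0<\varepsilon\le1$. Under (A1)–(A5), a deterministic algorithm finds an $\varepsilon$-stationary point within*
$$O\Big(\log\frac{ZP}{\varepsilon}\Big)\cdot\left[\frac{1+n/m}{\varepsilon^2}+\min\left\{\frac{\Lambda}{\varepsilon^2},\ \Lambda+Q+\frac H\varepsilon+\frac{\sqrt{HQ}}{\varepsilon^{3/2}}\right\}\right]$$
*ticks. If $H\varepsilon\le1$ and $\Lambda\varepsilon^2\le1$, the bracket is $O\big((1+n/m+P_{\rm eff})\varepsilon^{-2}\big)$.*

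*Proof outline.* We solve the blocks in order and pipeline the microbatches across them. By (A2), the small errors left in each block are amplified only polynomially. Appendix A.2 gives the full proof.

One might hope to do better by learning only parts of the Jacobians, by choosing those parts adaptively, or by changing the optimizer. The next theorem excludes all such improvements.

**Theorem 2 (The exchange rate is optimal).** *There are absolute constants $c,C>0$ with the following property. Suppose*
$$\varepsilon\le c,\qquad H\varepsilon\le1,\qquad k\ge CP\log(mnP/\varepsilon),\qquad Z\ge C(n+1/\varepsilon).$$
*If a randomized algorithm runs for $T$ ticks and, on every network satisfying (A1)–(A5), returns an $\varepsilon$-stationary point with probability at least $2/3$, then*
$$T\ge c\,\big(1+n/m+P_{\rm eff}\big)\,\varepsilon^{-2}.$$

*Proof outline.* The objective hides about $\varepsilon^{-2}$ vectors. To learn the next one, the algorithm must usually pass the previous one through about $P_{\rm eff}$ random rotations. These rotations change with the weights as fast as (A3) permits. Knowing a small constant fraction of the rotations in advance shortens the passage by at most a constant factor. Appendices A.3–A.5 give the full proof.

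For a general network, with $\Lambda=P-2$, the two theorems describe three regimes. If $Q\gtrsim\min\{P/\varepsilon^2,\ P^2/(H\varepsilon)\}$, the synchronous bound (1) is optimal up to a constant. Below that threshold, added replicas shorten the effective pipeline. Once $Q\lesssim\min\{1/\varepsilon^2,\ 1/(H\varepsilon)\}$, depth costs at most a logarithm. Every fixed network eventually enters the last regime, and then even the logarithm disappears.

**Corollary 1 (Depth is a lower-order cost).** *Fix a network satisfying (A1)–(A5) and a mesh. As $\varepsilon\to0$, an $\varepsilon$-stationary point is found in $(20+o(1))\lceil n/m\rceil\,\varepsilon^{-2}$ ticks.*

The method also applies to other optimizers and to data that are used only once.

**Corollary 2 (Any optimizer, fresh data).** *Assume (A2)–(A5). Suppose an optimizer starts at $0$, moves by at most $r$ per step, and uses $B$ new microbatches per step, in an order known in advance. Its gradients can be supplied at the current weights, to any prescribed accuracy, at a one-time cost of $O(P)$ ticks and an amortized cost per step of*
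$$\widetilde O\Big(1+B/m+\min\big\{\Lambda,\ kB/m+Hr+\sqrt{HrP}\big\}\Big).$$
*The hidden factor is logarithmic in $Z$, $P$, the inverse accuracy and the distance travelled.*

**Corollary 3 (Stochastic training of wide networks).** *Let $F=\mathbb E F^\xi$ with $\mathbb E\|\nabla F^\xi-\nabla F\|^2\le\sigma^2$, where microbatches are sampled independently and may be reused. Assume (A1)–(A5), $\varepsilon\le c$ and $H\varepsilon\le1$. If $k$ and $Z$ exceed a fixed polynomial in $m,P,\sigma,1/\varepsilon$, then the optimal time is*
$$\Big(1+\Lambda+\frac{\sigma^2}{m\varepsilon^2}\Big)\varepsilon^{-2},$$
*up to a factor $O(\log(ZP/\varepsilon))$.*

## 4 Related Work

**Limits of parallel training.** The closest work is [5]. It gives matching bounds, proportional to depth, for smooth pipelined optimization in unrestricted dimension. Theorem 2 recovers the nonconvex conclusion for wide networks and all randomized algorithms. Together with Theorem 1, it locates the width below which that conclusion fails. Parallel lower bounds such as [6, 7] treat a whole gradient as one indivisible call, so they cannot detect this effect.

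**Asynchronous PP methods.** PipeDream [2], AsyncPP [3] and AsyncMesh [4] train with stale gradients. Ilin and Richtárik [8] give convergence theory for PipeDream-type methods. These works study particular update rules, whose calls Theorem 2 covers.

**Parallel evaluation across layers.** Iteration (2) is a known Newton-type method for recursions [9]. Versions of it have been developed for neural networks [10, 11], and parallel scans have been used for backpropagation [12]. Gonzalez et al. [13] relate its convergence to the stability of the recursion. Günther et al. [14] parallelize residual networks across layers. Reusing a derivative and balancing its cost against its age is the idea behind lazy Hessians [15]. Our upper bound combines these ideas. What is new is the resulting complexity of the whole training run, and its optimality.

**Lower bound techniques.** Hidden chains of random vectors are standard in nonconvex lower bounds [16, 17]. A hidden descending path in a rising background goes back to Vavasis [18]. Conditioning a random matrix on matrix–vector queries is also standard [19], and our rotations play the role of a hash chain in a proof of sequential work. The additional difficulty here is that the algorithm has time to learn a constant fraction of every matrix. Lemma 3 handles this.

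## 5 Practical Implications

**Residual scaling.** Branches scaled by $1/\sqrt P$ have effective depth at most $\sqrt P$, and branches scaled by $1/P$ have constant effective depth. This needs no Jacobians and no data reuse, since (2) is then a prefix sum.

**Work between ticks.** Recursion (2) can be solved by a parallel scan [20] in $O(\log P)$ levels. The matrix products it uses are formed once per refresh, with $O(k)$ matrix–vector products per stage and microbatch. Charging a tick for each matrix–vector product on a device, and for each exchange of messages, therefore adds a factor $O(\log P)$. This requires links between non-adjacent stages.

**Limitations.** We do not charge for bandwidth or memory, and stored Jacobians take $k^2$ numbers per stage and microbatch. The square-root law is proved for finite sums in which only the average is assumed $1$-smooth. For stochastic objectives of intermediate width, our bounds do not match. We report no experiments.

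## 6 Conclusion

We determined, up to one logarithm, the optimal time of smooth nonconvex training on a DP × PP mesh at high accuracy. Depth multiplies the training time only when the stages are far from the identity and the replicas cannot keep up with their Jacobians. Otherwise fresh gradients can be computed faster than a microbatch can cross the pipeline, and the square-root exchange rate between replicas and depth cannot be improved.

## Appendix A: Theoretical Insights

### A.1 Setup and Notations

Let $Y=\Gamma ZP$. We may take $\beta_j\le Z$. For the upper bounds, fix a tolerance $0<\zeta\le1/(8\Gamma^2P^2Z)$ and put $\delta=2\Gamma P\zeta$. Then
$$Z\delta^2\le\zeta,\qquad PZ\delta\le1/(4\Gamma).\tag{3}$$
For approximate activations $\hat h$, write $\hat J_j=\partial_hf_j(\hat h_{j-1},w_j)$. A *reference at $\bar w$* consists of vectors $\bar h_j$ within $\delta$ of $h_j(\bar w)$, together with the matrices $A_j=\partial_hf_j(\bar h_{j-1},\bar w_j)$.

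### A.2 Stale Jacobians Give Fresh Gradients

**Lemma 1.**

*(a) If $\hat h_1=h_1$ and $\|\hat h_j-f_j(\hat h_{j-1})\|\le\zeta$ for $1<j\le l$, then $\|\hat h_j-h_j\|\le\delta$ for $j\le l$.*

*(b) If $\|\hat h_j-h_j\|\le\delta$ for all $j$, then products of consecutive $\hat J_j$ have norm at most $2\Gamma$.*

*(c) Suppose in addition that $\hat e_{P-1}=\nabla_hf_P(\hat h_{P-1},w_P)$ and $\|\hat e_{j-1}-\hat J_j^\top\hat e_j\|\le\zeta$ for interior $j$. Then the $\hat e_j$, and the gradient assembled from $(\hat h,\hat e)$, have error at most $Y^{O(1)}\zeta$.*

*Proof.* (a) We have $\hat h_j-h_j=J_j(\hat h_{j-1}-h_{j-1})+r_j$. By induction and (3), $\|r_j\|\le\zeta+Z\delta^2\le2\zeta$. Unrolling with (A2) gives the bound $2\Gamma P\zeta=\delta$.

(b) Let $X$ be the largest norm of such a product, including the empty one. The identity
$$\hat J_l\cdots\hat J_j=J_l\cdots J_j+\sum_{i=j}^lJ_l\cdots J_{i+1}(\hat J_i-J_i)\hat J_{i-1}\cdots\hat J_j$$
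gives $X\le\Gamma+\Gamma PZ\delta X\le\Gamma+X/4$.

(c) We have $\|e_j\|\le\Gamma Z$ and $\|\hat e_{P-1}-e_{P-1}\|\le Z\delta$. Moreover $\hat e_{j-1}-e_{j-1}=\hat J_j^\top(\hat e_j-e_j)+r_j'$, with $\|r_j'\|\le\zeta+\Gamma Z^2\delta$. Unroll this using (b). The gradient of stage $j<P$ then has error at most $Z\|\hat e_j-e_j\|+\Gamma Z^2\delta$, and that of stage $P$ has error at most $Z\delta$. ∎

**Lemma 2.** *For any $w$ and any $B$ microbatches, the mesh computes the activations to accuracy $\delta$ and the gradients to accuracy $Y^{O(1)}\zeta$ in*
$$O\Big((1+B/m+\Lambda')\log\frac{Y(1+\|w\|+\rho)}{\zeta}\Big)$$
*ticks, in either of two cases:*

*(i) nothing is precomputed, $\Lambda'=\Lambda$ and $\rho=0$;*

*(ii) references at $\bar w$ are given, $\|w-\bar w\|\le\rho$ and $\Lambda'=H\rho$.*

*Proof.* In case (i), use $A_j=I$, $\alpha_j=\lambda_j$ and initial guesses $0$. Their error is at most $Z(1+\|w\|)$.

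In case (ii), use the stored $A_j$ and $\alpha_j=\beta_j(2G\rho+4\delta)$. Start from any guesses within $G\rho+\delta$ of $h_j(w)$, such as $\bar h_j$. By (3), $\sum_j\alpha_j\le2H\rho+1$.

In both cases, products of consecutive $A_j$ have norm at most $2\Gamma$, using Lemma 1(b) in case (ii).

*Blocks.* Partition the interior stages greedily into maximal intervals that are singletons or satisfy $\sum\alpha_j\le1/(4\Gamma)$. Over two consecutive blocks, $\sum\min\{1,\alpha_j\}>1/(4\Gamma)$. Hence there are $O(1+\Lambda')$ blocks.

*Forward pass.* Compute $h_1$ exactly and treat the blocks in order. Assume that all earlier stages have residual at most $\zeta$. Let $h^*$ be the exact forward pass through the current block, started from its computed input. By Lemma 1(a), $\|h_j^*-h_j\|\le\delta$. Subtracting $h^*$ from (2) gives
$$\hat h_j^+-h_j^*=A_j(\hat h_{j-1}^+-h_{j-1}^*)+\big[f_j(\hat h_{j-1})-f_j(h_{j-1}^*)-A_j(\hat h_{j-1}-h_{j-1}^*)\big].$$

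The bracket has norm at most $\alpha_j\|\hat h_{j-1}-h_{j-1}^*\|$. In case (i), this is (A4). In case (ii), it holds as long as $\max_j\|\hat h_j-h_j^*\|\le G\rho+2\delta$. Indeed, the segment from $(\hat h_{j-1},w_j)$ to $(h_{j-1}^*,w_j)$ then lies within $2G\rho+4\delta$ of $(\bar h_{j-1},\bar w_j)$. Therefore
$$\max_j\|\hat h_j^+-h_j^*\|\le2\Gamma\Big(\sum_{j\in\text{block}}\alpha_j\Big)\max_j\|\hat h_j-h_j^*\|.\tag{4}$$

A singleton is solved in one sweep. On any other block, the factor in (4) is at most $1/2$. The condition in case (ii) holds initially and therefore persists. After logarithmically many sweeps the error is at most $\zeta/(1+Z)$, so the residuals are at most $\zeta$.

*Backward pass.* Call the last stage. Apply the same iteration to the linear maps $\hat J_j^\top$, with predictors $A_j^\top$, the blocks in reverse order, and initial guesses $0$. Since $\|\hat J_j-A_j\|\le\alpha_j$, inequality (4) holds again. The initial errors are at most $Y^{O(1)}$ by Lemma 1(b). One more call per stage gives the weight gradients, and Lemma 1(c) applies.

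*Schedule.* Split the microbatches into $\lceil B/m\rceil$ groups of size at most $m$. Different blocks use different devices, so the groups follow one another through the blocks as in an ordinary pipeline. ∎

**Proof of Theorem 1.** Take $\zeta=\varepsilon/Y^{C}$ with $C$ large, so that each computed gradient $\hat g$ has error at most $\varepsilon/8$. Start at $0$. Stop if $\|\hat g\|\le7\varepsilon/8$, and otherwise move by $-(\varepsilon/2)\hat g/\|\hat g\|$. Each move lowers $F$ by at least
$$\frac\varepsilon2\cdot\frac{3\varepsilon}4-\frac{\varepsilon^2}8=\frac{\varepsilon^2}4.$$
There are thus at most $4/\varepsilon^2$ moves, of total length at most $2/\varepsilon$, and the output is $\varepsilon$-stationary.

Using Lemma 2(i) at every step gives the first entry of the minimum.

For the second entry, use Lemma 2(i) once and Lemma 2(ii) afterwards. At the start, and then every $s$ steps, turn the latest activations into references in $\lceil Q\rceil$ ticks. Up to the logarithm, the total is
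$$O\Big(\Lambda+\frac{1+n/m+Hs\varepsilon}{\varepsilon^2}+(1+Q)\Big(1+\frac1{s\varepsilon^2}\Big)\Big).$$
Take $s=\lceil\sqrt{Q/(H\varepsilon)}\rceil$. If $H=0$, keep the first references throughout. ∎

**Proof of Corollary 1.** In this proof $O(\cdot)$ may depend on the network and the mesh. Refresh every $\lceil\varepsilon^{-1/2}\rceil$ steps, at a total cost of $O(\varepsilon^{-3/2})$. Then $\sum_j\alpha_j=O(\sqrt\varepsilon)$. For small $\varepsilon$ there is a single block, and the factor in (4) is $O(\sqrt\varepsilon)$.

Start both passes from the values computed at the previous step. Activations and error signals are Lipschitz in $w$, so the initial errors are $O(\varepsilon)$. One sweep leaves error $O(\varepsilon^{3/2})\le\zeta/(1+Z)$.

Each group therefore needs five ticks per step: the first stage, a forward sweep, the last stage, a backward sweep, and the weight gradients. There are at most $4/\varepsilon^2+1$ steps. ∎

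**Proof of Corollary 2.** Lemma 2(i) gives the first entry. For the second, use windows of $s=\lceil\sqrt{P/(Hr)}\rceil$ steps, or a single window if $Hr=0$. At the start of a window of $s'\le s$ steps, run an ordinary forward pass on all its microbatches and tabulate their Jacobians. This takes $O(P+s'kB/m)$ ticks. Then apply Lemma 2(ii) at each step, with $\rho\le sr$. ∎

### A.3 Precomputation Cannot Shorten a Chain of Rotations by Much

Let $R_1,\dots,R_u$ be independent Haar orthogonal matrices of size $k_0$. A *probe* of $R_j$ reveals $R_jx$ or $R_j^\top x$, for an $x$ determined by the history.

After any sequence of probes, $R_j$ is known on a subspace $X_j$. By invariance of Haar measure, the matrices remain conditionally independent, and $R_j$ is a uniformly random isometry from $X_j^\perp$ to $(R_jX_j)^\perp$. Its *known part* is
$$K_j=R_j\operatorname{Proj}_{X_j}=\mathbb E[R_j\mid\text{history}].$$
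Consequently every product $K_l\cdots K_j$ is a martingale.

We reveal all of $R_j$ as soon as $\dim X_j\ge k_0/2$. Each matrix is then either fully known or unknown on at least $k_0/2$ dimensions. Also, $\operatorname{rank}K_j$ is at most twice the number of probes of $R_j$.

After an arbitrary history, let an independent uniform unit vector $z$ be revealed. Write $z_0=z$ and $z_j=K_j\cdots K_1z$, always with the current known parts. Thus $z_u$ is the conditional mean of $R_u\cdots R_1z$.

A *round* is a batch of probes, answered in the order $j=u,\dots,1$. If the batch contains a probe of $R_j$, we answer an *extra probe* $R_jz_{j-1}$ just before the probes of $R_j$.

**Lemma 3.** *After $\tau$ rounds,*
$$\mathbb E\|z_u\|^2\le\frac{1+\tau+\frac2{k_0}\,\mathbb E\sum_j\operatorname{rank}K_j}{u+1}.$$
*The ranks include everything learned before $z$ was revealed.*

*Proof.* Put $\mu_j=\|z_{j-1}\|^2-\|z_j\|^2$ for $j\le u$, and $\mu_{u+1}=\|z_u\|^2$. This is a probability vector. For $j\le u$, the number $\mu_j=\|\operatorname{Proj}_{X_j^\perp}z_{j-1}\|^2$ is the part of $z$ that is waiting at matrix $j$. For $1\le j\le u+1$, define
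$$C_j=\sum_{l<j}\|K_l\|_F^2+\sum_{l=j}^u\|K_l\cdots K_j\|_F^2,\qquad \Psi=\sum_{j=1}^{u+1}\mu_j\Big(j-\frac{2C_j}{k_0}\Big).$$
Each $C_j$ is a submartingale. Since $K_jK_j^\top$ is the projection onto $R_jX_j$,
$$C_{j+1}-C_j=\sum_{l=j+1}^u\|K_l\cdots K_{j+1}(I-K_jK_j^\top)\|_F^2\ge0.\tag{5}$$

*Initial value.* When $z$ is revealed, $\mathbb E\sum_jj\mu_j=\sum_{l=0}^u\mathbb E\|z_l\|^2=1+C_1/k_0$. By (5), $\sum_j\mu_jC_j\ge C_1$. Hence $\mathbb E\Psi\le1$.

*The extra probe of $R_j$.* If $\mu_j=0$, nothing changes. Otherwise $z_j$ becomes $z_j+\sqrt{\mu_j}\,g$, where $g$ is a uniform unit vector of $(R_jX_j)^\perp$. This space has dimension at least $k_0/2$.

The mass $\mu_j$ becomes zero, and $\mu_l$ is unchanged for $l<j$. For $l>j$, the mass $\mu_l$ is an unchanged nonnegative quadratic form in $z_j$, and these forms sum to $\|z_j\|^2$. As $\mathbb Eg=0$, the expected increase of $\mu_l$ is $\mu_j\gamma_l$ for a probability vector $(\gamma_l)_{l>j}$. By (5),
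$$\sum_{l>j}l\gamma_l=j+1+\sum_{l=j+1}^u\mathbb E\|K_l\cdots K_{j+1}g\|^2\le j+1+\frac{2(C_{j+1}-C_j)}{k_0}.$$

For $l>j$, the probe raises $C_l$ by exactly one. For $l<j$, the mass $\mu_l$ is fixed and $C_l$ does not decrease in expectation. These changes cannot raise $\mathbb E\Psi$. Using $C_l\ge C_{j+1}$ for $l>j$, the expected increase of $\Psi$ is at most
$$\mu_j\Big[\sum_{l>j}\gamma_l\Big(l-\frac{2C_l}{k_0}\Big)-j+\frac{2C_j}{k_0}\Big]\le\mu_j.$$

*The other probes of $R_j$.* Now $z_{j-1}\in X_j$. The remaining probes of $R_j$, and a full reveal if one occurs, change no $z_l$ and hence no $\mu_l$. Since the $C_l$ are submartingales, $\mathbb E\Psi$ does not increase.

*Summation.* The mass $\mu_j$ depends only on $z,K_1,\dots,K_j$. Because of the order of the answers, it still has its start-of-round value when $R_j$ is reached. A round therefore raises $\mathbb E\Psi$ by at most $\sum_j\mu_j\le1$. Finally,
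$$(u+1)\|z_u\|^2\le\sum_jj\mu_j\le\Psi+\frac{2C_{u+1}}{k_0},$$
and $C_{u+1}=\sum_j\operatorname{rank}K_j$. ∎

We use the standard bound $\mathbb Ee^{t\langle a,g\rangle}\le e^{t^2/(2d)}$, for $\|a\|\le1$ and $g$ uniform on the unit sphere of $\mathbb R^d$.

**Lemma 4.** *If $\|z_u\|\le1/2$ and $a$ is determined by the history, then, conditionally on the history,*
$$\Pr\big(\|a-R_u\cdots R_1z\|<1/2\big)\le e^{-k_0/(64u)}.$$

*Proof.* Let $y=R_u\cdots R_1z$. The event forces $a\ne0$ and $\langle\hat a,y\rangle\ge3/4$, where $\hat a=a/\|a\|$. Hence it forces $\langle\hat a,y-z_u\rangle\ge1/4$. Now
$$y-z_u=\sum_jK_u\cdots K_{j+1}(R_j-K_j)R_{j-1}\cdots R_1z.$$
Given $R_1,\dots,R_{j-1}$, the vector $(R_j-K_j)R_{j-1}\cdots R_1z$ is zero, or uniform on a sphere of radius at most one in dimension at least $k_0/2$. Thus $\mathbb Ee^{t\langle\hat a,y-z_u\rangle}\le e^{ut^2/k_0}$. Apply Markov's inequality with $t=k_0/(8u)$. ∎

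Similarly, a uniform unit vector lies within $1/2$ of a given point with probability at most $e^{-k_0/4}$.

### A.4 The Hard Networks

**The objective.** Let $k_0=\lfloor(k-2)/3\rfloor\ge k/4$. Let $v_0,\dots,v_M$ be independent uniform unit vectors in $\mathbb R^{k_0}$. The weights are a scalar $\theta$ and vectors $x_1,\dots,x_M\in\mathbb R^{k_0}$, all held by the first stage. We set $x_0=v_0$ and call the indices $i$ *links*. Define
$$\phi_i=(1-4\|x_i-v_i\|^2)_+^2,\qquad p_i=(1-\|x_i-v_i\|^2/25)_+^2,\qquad\phi_{M+1}=0.$$
In particular $\phi_0=1$. Fix the following auxiliary functions.

- $q$ is radial, with $q(0)=0$ and radial derivative $\min\{1,(\|x\|-2)_+\}$.
- $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[-\frac18,\frac18]$, and vanishes outside $(-\frac14,\frac14)$. Put $\eta=1/(8\|\chi'\|_\infty)$.
- $S$ is smooth and nondecreasing, equals $0$ below $-\frac18$, and equals $1$ above $\frac18$.

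Define a partition of unity by
$$\pi_0(\theta)=1-S(\theta-1),\qquad\pi_i(\theta)=S(\theta-i)-S(\theta-i-1),\qquad\pi_{M+1}(\theta)=S(\theta-M-1),$$
where $1\le i\le M$. Let $\Pi_i(\theta)=\int_0^\theta\pi_i$, so that $0\le\Pi_i\le1$ for $1\le i\le M$. The unscaled objective is
$$\Phi=\sum_{i=0}^{M+1}(1-2\phi_i)\Pi_i(\theta)+\sum_{i=1}^M\Big[q(x_i)-\phi_i-\eta\chi(\theta-i)\big(\phi_{i-1}p_i+p_{i-1}\phi_i\big)\Big].$$
It decreases in $\theta$ along solved links and increases along unsolved ones. The terms $-\eta\chi(\theta-i)\phi_{i-1}p_i$, which we call *hints*, pull $x_i$ toward $v_i$ once link $i-1$ is solved.

**Lemma 5.** *There are absolute constants $L_0,\varepsilon_0>0$ such that $\Phi$ is $L_0$-smooth, $\Phi(0)-\inf\Phi\le5M$, and $\|\nabla\Phi\|>\varepsilon_0$ whenever $\|x_M-v_M\|\ge1/2$.*

*Proof.* Near any $\theta$, only $O(1)$ terms vary with $\theta$ or couple different blocks. The Hessian, defined almost everywhere, is a bounded block-diagonal matrix plus $O(1)$ bounded terms. This proves smoothness. Also $\Phi(0)=0$ and $\Phi\ge-\frac98-2M-2\eta\ge-5M$.

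Suppose $\phi_M=0$ and $\|\nabla\Phi\|\le\varepsilon_0$, for a small constant $\varepsilon_0$. Apart from $q(x_i)$, every term is a nondecreasing function of $\|x_i-v_i\|$. Their gradients in $x_i$ are therefore nonnegative multiples of $x_i-v_i$. Where $\nabla q(x_i)\ne0$, we have $\langle x_i,x_i-v_i\rangle\ge0$. So no cancellation occurs, and each term's gradient in $x_i$ has norm at most $\varepsilon_0$.

The term $q(x_i)$ now forces $\|x_i-v_i\|\le4$. The term $-\phi_i$ forces $\phi_i\ge0.9$ or $\phi_i\le0.1$. Call the link *on* or *off* accordingly. Link $0$ is on, and links $M$ and $M+1$ are off. An off link $i\le M$ has $0.4\le\|x_i-v_i\|\le4$, so $\|\nabla p_i\|$ is at least an absolute constant.

At most two of the $\pi_i(\theta)$ are positive. If $\pi_{i-1}$ and $\pi_i$ both are, then $\chi(\theta-i)=1$. In that case links $i-1$ and $i$ have the same status. This is clear for $i=M+1$. For $i\le M$, different statuses would make $\eta\phi_{i-1}p_i$ or $\eta p_{i-1}\phi_i$ contribute a gradient larger than $\varepsilon_0$ in the off block.

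It follows that $|\sum_i(1-2\phi_i)\pi_i(\theta)|\ge4/5$. The terms with $\chi'$ contribute at most $1/4$. Hence $|\partial_\theta\Phi|>1/2$, a contradiction. ∎

**The first stage.** Let $\operatorname{cl}$ be a smooth radial map with bounded first and second derivatives. It is the identity for $\|x\|\le6$ and has norm in $[6,7]$ elsewhere. Replacing $x_i$ by $\operatorname{cl}(x_i)$ changes neither $\phi_i$ nor $p_i$.

Let $\Phi_0$ be $\Phi$ with the hints removed. The first stage outputs $(\theta,\omega,a,a',b)$, padded with zeros, where
$$\omega=\frac{\Phi_0}{\sqrt M},\qquad a=a'=\sum_{i=1}^M\chi\Big(\frac{\theta-i}2\Big)\operatorname{cl}(x_{i-1}),\qquad b=\sum_{i=1}^M\chi\Big(\frac{\theta-i}2\Big)\operatorname{cl}(x_i).$$
At most one summand is nonzero at any $\theta$, and $\|\nabla\Phi_0\|=O(\sqrt M)$. So this map and its Jacobian are $O(1)$-Lipschitz.

**The interior stages.** Exactly $u$ interior stages, indexed here by $j=1,\dots,u$, act on $a$. They copy the other coordinates, and the remaining interior stages are identities. All matrices $R_j^{\nu,\xi}$ below are independent and Haar. The index $\nu\in[E]$ is called an *epoch*. We use three variants.

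- **No rotations.** Here $u=0$, and all links are *easy*.
- **Fixed rotations.** Here $E=1$, stage $j$ maps $a$ to $R_j^{1,\xi}a$, and all links are *hard*.
- **Changing rotations.** Let $s\le M/2$ be a positive multiple of $16$, and let $E=\lfloor M/s\rfloor-1\ge M/(3s)$. Stage $j$ maps
$$a\mapsto\sum_{\nu=1}^E\chi(\theta/s-\nu)\,R_j^{\nu,\xi}\,s\operatorname{cl}(a/s).$$
Link $i$ is *hard, of epoch $\nu$*, if $|i-\nu s|\le s/16$. The other links are easy.

In the last two variants, there are at least $M/24$ hard links, divided equally among the epochs.

**The last stage.** Choose $\xi_1,\dots,\xi_M$ independently and uniformly in $[n]$. For a hard link of epoch $\nu$, set $y_i=R_u^{\nu,\xi_i}\cdots R_1^{\nu,\xi_i}v_{i-1}$ and $a^{(i)}=a$. For an easy link, set $y_i=v_{i-1}$ and $a^{(i)}=a'$. On microbatch $\xi$, the last stage returns
$$\sqrt M\,\omega-\eta n\sum_{i:\,\xi_i=\xi}\chi(\theta-i)\,\big(1-4\|a^{(i)}-y_i\|^2\big)_+^2\,\big(1-\|b-v_i\|^2/25\big)_+^2.\tag{6}$$
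On a true forward pass with $\chi(\theta-i)\ne0$, we have $b=\operatorname{cl}(x_i)$ and $\|a^{(i)}-y_i\|=\|\operatorname{cl}(x_{i-1})-v_{i-1}\|$. The average of (6) over $\xi$ is therefore exactly $\Phi$.

**Scaling.** Put $\ell=L_0\varepsilon/\varepsilon_0$. Multiply weights and activations by $\ell$, and the loss by $\ell^2/L_0$. Take $M=\lfloor c_0/\varepsilon^2\rfloor$ for a small constant $c_0$. By Lemma 5, (A1) holds, and every $\varepsilon$-stationary point has $\|x_M-v_M\|<1/2$ in unscaled coordinates. Assumption (A4) holds if $u\le\Lambda$.

In the first two variants, the interior stages are linear isometries, so (A2) holds and $\beta_j=0$.

In the third variant, a true forward pass has $\|a\|\le7<6s$, so the clipping is inactive. Products of consecutive Jacobians then have norm at most $1+7u\|\chi'\|_\infty/s$. The second derivatives of an active stage are $O(1/s)$ everywhere before scaling, so $\beta_j=O(1/(s\varepsilon))$. Since $H\varepsilon\le1$, both (A2) and (A3) hold provided that
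$$s\ge C_1u/(H\varepsilon)\tag{7}$$
for a large constant $C_1$.

In all variants $G=O(1)$ and $h_j(0)=0$, and (A5) holds with $Z=O(n+1/\varepsilon)$.

### A.5 Every Algorithm Pays the Effective Depth

**Proof of Theorem 2.** By conditioning on its coins, it suffices to bound the success probability of a deterministic algorithm on the random network. We may assume $T\le(1+n+P)/\varepsilon^2$. We work in unscaled coordinates.

*Step 1: parameters.* The variant without rotations will give $T=\Omega((1+n/m)M)$. Put $u=\lfloor c_1P_{\rm eff}\rfloor$ for a small constant $c_1$. If $u<100$, that bound suffices. Otherwise we also prove $T=\Omega(uM)$, using a variant with
$$8mu\le k_0n,\qquad EQ=\Omega(uM).\tag{8}$$

The first inequality holds because $100\le P_{\rm eff}\le Q+\sqrt Q$, which gives $u\le2c_1Q$. For the second, there are two cases.

If $Q\varepsilon^2\ge\sqrt{HQ\varepsilon}$, use fixed rotations. Then $EQ=Q\ge P_{\rm eff}/(2\varepsilon^2)$.

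Otherwise use changing rotations, with the least multiple $s$ of $16$ that satisfies (7). In this case $u\le2c_1\sqrt{HQ\varepsilon}$ and $Q<H/\varepsilon^3$. Hence
$$s\le\frac{2C_1u}{H\varepsilon}\le\frac{4C_1c_1}{\varepsilon^2}\le\frac M2,\qquad EQ\ge\frac M{3s}\cdot\frac{u^2}{4H\varepsilon}\ge\frac{uM}{24C_1}.$$

*Step 2: a referee.* We answer the calls through a referee, whose history includes everything it reveals. It maintains a *frontier* $i$, initially $1$. The vectors $v_0,\dots,v_{i-1}$, and the pairs $(\xi_l,y_l)$ for $l<i$, are known.

At the start of a tick, microbatch $\xi$ is *ready* if link $i$ is easy, or if link $i$ is hard of epoch $\nu$ and
$$\|K_u^{\nu,\xi}\cdots K_1^{\nu,\xi}v_{i-1}\|>1/2.$$
The referee processes the tick as follows.

1. It answers the interior calls exactly, using at most two probes per call. If link $i$ is hard, then for each $\xi$ the probes in its epoch form a round of Section A.3, with $z=v_{i-1}$ and the extra probes.
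2. Link $i$ *falls* if the last stage is called on $\xi_i$ and $\xi_i$ was ready. The referee then reveals $\xi_i$, obtains $y_i$ with at most $u$ probes, reveals $v_i$, and advances the frontier.
3. It answers calls to the first and last stages after deleting, for every link $l$ that has not fallen, the terms with a factor $\phi_l$ and the $l$-th summand of (6).

The answers in item 3 depend only on revealed data. Each piece of information concerns one of the independent random objects, and is requested as a function of the earlier history. The objects therefore stay conditionally independent, and Section A.3 applies. A tick uses at most $4mu$ probes, and at most one link falls in it.

*Step 3: the referee is almost always correct.* A deleted term and its gradient vanish unless one of the following occurs, where $i$ is the frontier at the start of the tick.

- A first-stage call has $\|x_l-v_l\|<1/2$ for some $l\ge i$. Here $v_l$ is conditionally uniform.
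- A last-stage call has $\|a^{(l)}-y_l\|<1/2$ for some $l>i$. Here $y_l$ is conditionally uniform, because $v_{l-1}$ is unrevealed.
- A last-stage call on a microbatch $\xi$ that is not ready has $\|a-R_u^{\nu,\xi}\cdots R_1^{\nu,\xi}v_{i-1}\|<1/2$. Here Lemma 4 applies.

Treat the output as one more first-stage call. There are at most $(2mT+1)M$ such events, each of probability at most $e^{-k_0/(64P)}$. By the assumption on $k$, their union has probability at most $1/10$. Outside it, the referee's answers are the true ones, and the algorithm fails unless all $M$ links fall.

*Step 4: a link often lasts long.* Call a link *short* if it falls within its first $\tau$ ticks as the frontier.

Without rotations, take $\tau=\lfloor n/(2m)\rfloor$ and call every link *light*. In $\tau$ ticks the last stage tests at most $n/2$ microbatches. So a link is short with conditional probability at most $1/2$.

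With rotations, take $\tau=\lfloor u/100\rfloor$. Call a hard link $i$ *light* if its epoch has received at most $uk_0n/200$ probes just before $v_{i-1}$ is revealed. Condition on that history. Then $v_{i-1}$ and $\xi_i$ are uniform and independent of the matrices.

Consider the next $\tau$ ticks of the run in which link $i$ is never allowed to fall. This run is independent of $\xi_i$, and it agrees with the actual run until the fall. By (8), it adds at most $3mu\tau\le uk_0n/200$ probes. The ranks in the epoch therefore sum to at most $uk_0n/50$. Averaging Lemma 3 over microbatches gives
$$\frac1n\sum_\xi\mathbb E\|K_u^{\nu,\xi}\cdots K_1^{\nu,\xi}v_{i-1}\|^2\le\frac{1+\tau+u/25}{u+1}\le0.06.$$
Each squared norm is a submartingale. By Doob's inequality, $\xi_i$ is ready at some point of this run with probability at most $4\cdot0.06$. Again, a light link is short with conditional probability at most $1/2$.

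*Step 5: counting.* Let $M'=\lceil M/48\rceil$. Suppose that
$$T\le(\tau+1)M'/10,\qquad\text{and, with rotations, also}\quad T\le EQ/6400.\tag{9}$$
With rotations, there are at most $4muT$ probes. The number of epochs that ever exceed the threshold of Step 4 is thus at most $800mT/(k_0n)\le3200T/Q\le E/2$. So in every variant, if all links fall, at least $M'$ of them are light.

A link that is not short takes at least $\tau+1$ ticks. If all links fall within (9), then at least $0.9M'$ of the first $M'$ light links are short. By Step 4, the expected number of short links among the first $M'$ light ones is at most $M'/2$. By Markov's inequality, all links fall with probability at most $5/9$.

The success probability is therefore at most $5/9+1/10<2/3$. A successful algorithm must violate (9). This gives $T=\Omega((1+n/m)M)$ without rotations and, by (8), $T=\Omega(uM)$ with rotations. ∎

**Proof of Corollary 3.** At any weights, at most one hint is active in (6). It appears in one microbatch, multiplied by $n$. After scaling, a uniformly sampled microbatch thus has gradient variance $O(n\varepsilon^2)$, and the variance is zero if $n=1$.

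Take $n=\max\{1,\lfloor c\sigma^2/\varepsilon^2\rfloor\}$. Access by index can simulate sampling, so Theorem 2 applies. If $k\ge mP/\varepsilon^2$, then $P_{\rm eff}=\Lambda$, which gives the lower bound.

For the upper bound, take normalized steps of length $r=\varepsilon/8$, using $B=O(1+\sigma^2/\varepsilon^2)$ fresh microbatches per step. By Lemma 2(i), we can ensure $\mathbb E\|\hat g-\nabla F\|\le\varepsilon/16$. Smoothness gives
$$F(w^+)\le F(w)-r\|\nabla F(w)\|+2r\|\hat g-\nabla F(w)\|+r^2/2.$$
After $\lceil128/\varepsilon^2\rceil$ steps, a uniformly chosen iterate satisfies $\mathbb E\|\nabla F\|\le\varepsilon/4$. It is therefore $\varepsilon$-stationary with probability at least $3/4$. Each step takes $O\big((1+\Lambda+B/m)\log(ZP/\varepsilon)\big)$ ticks. ∎
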